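# Stability of principal component pursuit without a dual certificate

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short, self-contained proof is given of the stability theorem of Paffenroth, du Toit, Nong, Scharf, Jayasumana, and Bandara for Principal Component Pursuit with entry-wise noise bounds and missing data. The proof constructs no dual certificate and uses no matrix Bernstein inequality. It rests on one estimate for the ℓ_1 mass that a matrix can place on a random set of entries, which an elementary comparison reduces to a union bound over scalar sums. The argument also strengthens the theorem: the squared error bound improves by a factor of n², the admissible rank grows by a factor of log n, and the signs of the corruptions may be chosen after their locations are known.**

***Index Terms*—Robust principal component analysis, matrix completion, stability, contraction principle, ℓ_1 methods.**

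## I. Introduction

We give an elementary proof that a low-rank matrix can be stably separated from sparse corruptions when the data are noisy and partly missing. Paffenroth *et al.* [1] use this separation to find anomalous correlations in sensor networks, and their main result, Theorem 2.1 of [1], bounds its error. With no noise and no missing data, that result becomes the exact recovery theorem of Candès, Li, Ma, and Wright [2]. A complete proof therefore has to establish exact recovery as well.

The proof in [1] adapts the perturbation analysis of Zhou *et al.* [3] and imports the hardest step, the existence of a *dual certificate*. The certificate is built in [2] from a Neumann series and the golfing scheme of Gross [4]. The later analyses of Li [5] and of Chen *et al.* [6], which allow far fewer observations, also build certificates by golfing. For matrix completion without corruptions, Hariri [7] and Yan *et al.* [8] recently reached the optimal single logarithm, using certificates controlled by trace moments and by U-statistics, respectively.

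We instead show directly that no perturbation of the low-rank matrix can concentrate on the corrupted and missing entries without a large cost in nuclear norm. The closest earlier argument we know is that of Gong, Lai, and Ma [9]. To study a nonconvex formulation, they bound the ℓ_1 mass on a random set for matrices in the tangent space of the low-rank matrix. They use generic chaining, and require a corruption rate $O(1/\log n)$ and rank $O(\sqrt{n/\mu}/\log n)$, where $\mu$ is the incoherence parameter. We consider the same random process over a larger index set.

The tools are classical. Our comparison lemma merges the usual proofs of symmetrization and of the Ledoux–Talagrand contraction principle [10]. Talagrand [11] used contraction to control ℓ_1 norms on random sets of coordinates, and Elsener and van de Geer [12] used it to prove oracle inequalities for robust matrix estimation. Our deterministic step follows the null space argument of compressed sensing [13].

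The contribution here is to apply these tools on the unit ball of a particular norm, defined in (7). This choice lets a single estimate replace both the certificate and the perturbation analysis.

Section II states the theorem. Section III gives consequences and compares the proof with its predecessors, and Section IV concludes. The Appendix contains the entire proof.

## II. Methods, Assumptions, and Procedures

### A. Theoretical Background

Data matrices are real and $n\times n$ with $n\ge2$, and logarithms are natural. We write $\|A\|$, $\|A\|_*$, and $\|A\|_F$ for the spectral, nuclear, and Frobenius norms, and set

$$\|A\|_1:=\sum_{ij}|A_{ij}|,\qquad \|A\|_\infty:=\max_{ij}|A_{ij}|,\qquad \langle A,B\rangle:=\operatorname{trace}(A^*B).$$

For a set $\Omega$ of entries, $\mathcal P_\Omega$ keeps the entries in $\Omega$ and sets the others to zero. The relation $|A|\preceq\epsilon$ means $|A_{ij}|\le\epsilon_{ij}$ for all $i,j$. A random set of entries is *uniformly distributed* if any two sets of the same cardinality are equally likely.

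The observations are

$$\mathcal P_\Omega(M)=\mathcal P_\Omega(L_0+S_0+Z_0),$$

where $L_0$ has low rank, $S_0$ is sparse, and $Z_0$ is noise. Given a matrix $\epsilon$ of tolerances, the following program from [1] estimates $L_0$ and $S_0':=\mathcal P_\Omega(S_0)$.

[Principal Component Pursuit with Entry-wise Constraints]

$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\qquad\text{subject to}\quad|\mathcal P_\Omega(M-L-S)|\preceq\epsilon. \tag{1}$$

### B. Stability of Matrix Decomposition

**Theorem 2.1 (Strengthening of Theorem 2.1 in [1]):** There are numerical constants $\rho_r,\rho_s>0$ with the following property. Let $L_0$ be a fixed matrix that is incoherent with parameter $\mu$ (Definition A.1). Let $\operatorname{support}(S_0)$ and $\Omega$ each be uniformly distributed, and suppose that

$$\operatorname{rank}(L_0)\le\frac{\rho_r n}{\mu\log n}, \tag{2}$$

$$|\operatorname{support}(S_0')|+|\Omega^c|\le\rho_s n^2. \tag{3}$$

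Then, with probability at least $1-n^{-10}$, the following holds for all values of the nonzero entries of $S_0$, all $\epsilon$, and all $Z_0$ with $|\mathcal P_\Omega(Z_0)|\preceq\epsilon$. Every minimizer $(\hat L,\hat S)$ of (1) with $\lambda=1/\sqrt n$ satisfies

$$\|\hat L-L_0\|_1\le8\delta,\qquad\|\hat S-S_0'\|_1\le10\delta, \tag{4}$$

where $\delta:=\|\epsilon\|_1$. In particular,

$$\|\hat L-L_0\|_F^2+\|\hat S-S_0'\|_F^2\le164\,\delta^2. \tag{5}$$

*Proof:* See the Appendix. ■

The two random sets need not be independent. If (3) holds only for some outcomes, the assertion is that the event "(3) holds and the conclusion fails" has probability at most $n^{-10}$.

The statement in [1] has $\log^2n$ in (2) and $Cn^2\delta^2$ on the right of (5), so it follows from Theorem 2.1.

## III. Results and Discussion

### A. Consequences

Taking $\epsilon=0$ gives exact recovery, and hence Theorem 1.1 of [2] for square matrices. There the sign pattern of the corruptions is fixed before the support is drawn. Here it may depend on the support.

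The proof uses only three features of the constraint in (1): it involves only observed entries, the pair $(L_0,S_0')$ satisfies it, and it implies $\|\mathcal P_\Omega(M-L-S)\|_1\le\delta$. When $\|\mathcal P_\Omega(Z_0)\|_F\le\eta$, the constraint $\|\mathcal P_\Omega(M-L-S)\|_F\le\eta$ has these features with $\delta=n\eta$. We thus also obtain the bound $Cn^2\eta^2$ of [3, Theorem 2], with missing entries allowed.

The bound on $\hat L$ in (4) is optimal up to its constant. If $S_0=Z_0=0$ and $\epsilon_{ij}=|(L_0)_{ij}|$, then the minimizer is $(0,0)$ and $\|\hat L-L_0\|_1=\delta$.

### B. Comparison with the Certificate Proof

Written out in full, the proof through [1]–[3] has five stages:

1. A reduction from fixed signs to random signs.
2. An operator concentration theorem for sampling on the tangent space [14].
3. A golfing iteration, with further concentration estimates in the spectral and entry-wise norms, for one part of the certificate.
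4. A Neumann series, estimated in both norms, for the other part.
5. A perturbation analysis that turns the certificate into an error bound.

The first four stages do not occur below, and the fifth becomes the sum of two inequalities. Two routine steps are shared with [2]: a net on the sphere, and the passage from independent sampling to sets of fixed size. The only additional probabilistic device is Lemma A.2, which is proved in a few lines.

## IV. Conclusions and Future Directions

Exact recovery, stability, and tolerance of missing entries all follow from one inequality for random sets. As in [1], the fraction of corrupted or missing entries must be a sufficiently small constant. We have chosen constants for ease of checking, and our $\rho_s$ is far too small to guide practice. It would be useful to determine the largest fraction that can be tolerated when the signs depend on the support.

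## Appendix: Proof of Theorem 2.1

We fix the constants

$$\kappa:=500,\qquad p:=e^{-\kappa^2},\qquad\rho_s:=p/2,\qquad\rho_r:=1/25.$$

**Definition A.1 (Incoherence, as in [1], [2]):** Let $L_0=U\Sigma V^*$ be a compact singular value decomposition of rank $r$. Then $L_0$ is incoherent with parameter $\mu$ if

$$\max_i\|U^*e_i\|^2\le\frac{\mu r}{n},\qquad\max_i\|V^*e_i\|^2\le\frac{\mu r}{n}, \tag{6a}$$

$$\|UV^*\|_\infty\le\frac{\sqrt{\mu r}}{n}. \tag{6b}$$

The orthogonal projections associated with the tangent space $T$ at $L_0$ are

$$\mathcal P_{T^\perp}(H):=(I-UU^*)H(I-VV^*),\qquad\mathcal P_T(H):=H-\mathcal P_{T^\perp}(H).$$

We measure perturbations in the norm

$$N(H):=\|H\|_1+\sqrt n\,\|\mathcal P_{T^\perp}(H)\|_*, \tag{7}$$

and call a set $\Phi$ of entries *light* if

$$\|\mathcal P_\Phi(H)\|_1\le\tfrac18N(H)\qquad\text{for every matrix }H.$$

Two lemmas will show that small random sets are light. The first removes absolute values from a random process, by the coordinate-wise argument behind the contraction principle [10].

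**Lemma A.2 (Comparison):** Let $K\subset\mathbb R^d$ be nonempty and compact, and let $\varphi:\mathbb R\to\mathbb R$ be convex and nondecreasing. If $b_1,b_1',\dots,b_d,b_d'$ are independent Bernoulli variables with mean $p$, then

$$\mathbb E\,\varphi\Big(\max_{h\in K}\sum_k(b_k-p)|h_k|\Big)\le\mathbb E\,\varphi\Big(\max_{h\in K}\sum_k(b_k-b_k')h_k\Big).$$

*Proof:* We replace $(b_k-p)|h_k|$ by $(b_k-b_k')h_k$ for one $k$ at a time, and check that the expectation does not decrease. Condition on all variables except $b_k,b_k'$, and let $f(h)$ be the sum of the other $d-1$ terms. The function

$$g(t):=\varphi\Big(\max_{h\in K}\,[f(h)+th_k]\Big)$$

is convex. Let $h^\circ$ maximize $f(h)+(1-p)|h_k|$ over $K$, and choose $s\in\{-1,1\}$ with $sh^\circ_k=|h^\circ_k|$. This sign does not depend on $b_k$ or $b_k'$. We have

$$\varphi\Big(\max_{h\in K}\,[f(h)+(b_k-p)|h_k|]\Big)\le g\big(s(b_k-p)\big).$$

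For $b_k=1$ this follows from the choice of $s$, and for $b_k=0$ it follows from $-p|h_k|\le-psh_k$. Jensen's inequality in $b_k'$ and the symmetry of $b_k-b_k'$ now give

$$\mathbb E\,g\big(s(b_k-p)\big)\le\mathbb E\,g\big(s(b_k-b_k')\big)=\mathbb E\,g(b_k-b_k').\qquad■$$

The second lemma is a scalar Chernoff bound. From now on, let

$$\varphi(x):=\max\{x-\tfrac1{20},\,0\},\qquad R_{ij}:=b_{ij}-b_{ij}',$$

where all $b_{ij},b_{ij}'$ are independent Bernoulli variables with mean $p$.

**Lemma A.3 (Scalar estimate):** If $u\ge\log2$ and $A$ is a fixed matrix with $\|A\|_F^2\le4/u$, then $\mathbb E\,\varphi(\langle R,A\rangle)\le e^{-21u}$.

*Proof:* For $k\ge1$ we have $(2k)!\ge2(k!)^2$ and $\kappa^{2k}/k!\le e^{\kappa^2}=1/p$. Hence, for real $t$,

$$\mathbb E\,e^{tR_{ij}}=1+2p(1-p)\sum_{k\ge1}\frac{t^{2k}}{(2k)!}\le1+\sum_{k\ge1}\frac{p}{k!}\,\frac{t^{2k}}{k!}\le e^{t^2/\kappa^2}.$$

Since $\kappa u\ge1$, we have $\varphi(x)\le e^{\kappa u(x-1/20)}$ for all $x$. By independence,

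$$\mathbb E\,\varphi(\langle R,A\rangle)\le\exp\big(u^2\|A\|_F^2-\kappa u/20\big)\le e^{4u-25u}.\qquad■$$

**Proposition A.4 (Random sets are light):** Assume (2) and (6a). If $\Phi$ is uniform among the sets of $m\le\rho_sn^2$ entries, then $\Phi$ is light with probability at least $1-120n^{-19}$.

We first deduce the theorem, and then prove the proposition.

*Proof of Theorem 2.1:* Put $\Psi:=\operatorname{support}(S_0)\cup\Omega^c$. Its cardinality is the left side of (3), so under (3) both $\operatorname{support}(S_0)$ and $\Omega^c$ have at most $\rho_sn^2$ elements. Apply Proposition A.4 to each of these two sets, conditionally on its own cardinality. Outside an event of probability at most $240n^{-19}\le n^{-10}$, condition (3) then implies that both are light, and so

$$\|\mathcal P_\Psi(H)\|_1\le\tfrac14N(H)\qquad\text{for every }H. \tag{8}$$

The rest of the argument is deterministic. Let $(\hat L,\hat S)$ be a minimizer and put $H:=\hat L-L_0$.

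*The sparse term.* The entries of $\hat S$ outside $\Omega$ are unconstrained, so they vanish. Since $(\hat L,\hat S)$ and $(L_0,S_0')$ are both feasible,

$$\|\hat S-S_0'+\mathcal P_\Omega(H)\|_1\le2\delta. \tag{9}$$

The matrix $S_0'$ is supported in $\Psi$, and $\Psi^c\subset\Omega$. Summing separately over $\Psi$ and $\Psi^c$ gives

$$\begin{aligned}\|\hat S\|_1&\ge\|S_0'-\mathcal P_\Omega(H)\|_1-2\delta\\&\ge\|S_0'\|_1-\|\mathcal P_\Psi(H)\|_1+\|\mathcal P_{\Psi^c}(H)\|_1-2\delta\\&=\|S_0'\|_1+\|H\|_1-2\|\mathcal P_\Psi(H)\|_1-2\delta.\end{aligned} \tag{10}$$

*The low-rank term.* We use the standard subgradient of the nuclear norm. Let $U_1\Sigma_1V_1^*$ be a compact singular value decomposition of $\mathcal P_{T^\perp}(H)$. Then $U^*U_1=V^*V_1=0$, so $\|UV^*+U_1V_1^*\|\le1$. Pairing this matrix with $\hat L=L_0+H$ yields

$$\|\hat L\|_*\ge\|L_0\|_*+\langle UV^*,H\rangle+\|\mathcal P_{T^\perp}(H)\|_*.$$

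By (6b) and (2), $\sqrt n\,\|UV^*\|_\infty\le\sqrt{\rho_r/\log2}\le1/4$. Therefore

$$\sqrt n\,\|\hat L\|_*\ge\sqrt n\,\|L_0\|_*+\sqrt n\,\|\mathcal P_{T^\perp}(H)\|_*-\tfrac14\|H\|_1. \tag{11}$$

*Conclusion.* Optimality gives $\sqrt n\|\hat L\|_*+\|\hat S\|_1\le\sqrt n\|L_0\|_*+\|S_0'\|_1$. Adding (10) and (11), and then using (8), we obtain

$$2\delta\ge N(H)-\tfrac14\|H\|_1-2\|\mathcal P_\Psi(H)\|_1\ge\tfrac14N(H).$$

Thus $\|H\|_1\le8\delta$, and (9) gives $\|\hat S-S_0'\|_1\le10\delta$. This is (4), and (5) follows because $\|\cdot\|_F\le\|\cdot\|_1$. ■

*Proof of Proposition A.4:* Consider first the Bernoulli set $B:=\{(i,j):b_{ij}=1\}$. Let $K:=\{H:N(H)\le1\}$, which is compact, and put

$$X:=\max_{H\in K}\sum_{ij}(b_{ij}-p)|H_{ij}|.$$

Every $H\in K$ satisfies $\|\mathcal P_B(H)\|_1\le p+X$. Since $p\le1/40$, the set $B$ is light whenever $X\le1/10$.

Lemma A.2 compares $X$ with the maximum of $\langle R,H\rangle$ over $K$. The norm $N$ was chosen so that, for $H\in K$,

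$$\langle R,H\rangle=\langle\mathcal P_T(R),H\rangle+\langle R,\mathcal P_{T^\perp}(H)\rangle\le\max\Big\{\|\mathcal P_T(R)\|_\infty,\ \frac{\|R\|}{\sqrt n}\Big\}. \tag{12}$$

We control each quantity on the right by finitely many linear forms $\langle R,A\rangle$.

The first quantity is the maximum of $\langle R,A\rangle$ over the $2n^2$ matrices $A=\pm\mathcal P_T(e_ie_j^*)$. By (6a) and (2), these satisfy

$$\|A\|_F^2=1-\big(1-\|U^*e_i\|^2\big)\big(1-\|V^*e_j\|^2\big)\le\frac{2\mu r}{n}\le\frac4{\log n}.$$

For the second we use the usual net argument [15]. Let $\mathcal E$ be a maximal $1/4$-separated subset of the unit sphere of $\mathbb R^n$. The open balls of radius $1/8$ about its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal E|\le9^n$. Approximating a top pair of singular vectors of $R$ within $1/4$ by $x,y\in\mathcal E$ gives $\|R\|\le x^*Ry+\|R\|/2$. Hence $\|R\|/\sqrt n$ is at most the maximum of $\langle R,A\rangle$ over the matrices $A=2xy^*/\sqrt n$ with $x,y\in\mathcal E$. There are at most $81^n$ of them, and each has $\|A\|_F^2=4/n$.

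Let $\mathcal A$ be the union of the two families. We apply Markov's inequality, then Lemma A.2 with (12), and then Lemma A.3 with $u=\log n$ for the first family and $u=n$ for the second:

$$\begin{aligned}\mathbb P\big(X>\tfrac1{10}\big)&\le20\,\mathbb E\,\varphi(X)\le20\,\mathbb E\,\varphi\Big(\max_{A\in\mathcal A}\langle R,A\rangle\Big)\\&\le20\sum_{A\in\mathcal A}\mathbb E\,\varphi(\langle R,A\rangle)\\&\le20\big(2n^{-19}+81^ne^{-21n}\big)\le60n^{-19}.\end{aligned}$$

The last step uses $81<e^5$ and $e^n\ge n^2$.

It remains to pass to sets of size $m$. The empty set is light, so assume $m\ge1$. With $\nu:=pn^2\ge2m$, Chebyshev's inequality gives

$$\mathbb P(|B|\le m-1)\le\frac{\nu}{(\nu/2+1)^2}\le\frac12.$$

Conditionally on $|B|\ge m$, a uniformly chosen $m$-element subset of $B$ has the distribution of $\Phi$. Subsets of light sets are light, so

$$\mathbb P(\Phi\text{ is not light})\le\frac{\mathbb P(B\text{ is not light})}{\mathbb P(|B|\ge m)}\le120n^{-19}.\qquad■$$
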